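# The Minimax Regret of Online Geodesic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online geodesic regression, in which a learner predicts manifold-valued labels from a scalar feature and competes with the best geodesic in hindsight. First, we give an algorithm that solves one geodesically convex program per round and has logarithmic regret, independent of the dimension of the manifold. Next, we determine the minimax regret over Hadamard manifolds with curvature at least $\kappa$. For labels in a set of diameter $D$, it is $\Theta(D^2\nu\log(eT/\nu^3))$, where $\nu=\min\{\zeta,T^{1/3}\}$ and $\zeta\asymp1+D\sqrt{-\kappa}$. The bounds match up to universal constants for all $T$, $D$ and $\kappa$. Finally, we show that the learner must be allowed to play curves other than geodesics. On a large hyperbolic disc, every deterministic learner that plays geodesics has linear regret.

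## 1 Introduction

Geodesic regression is the counterpart of simple linear regression for manifold-valued data [7]. It fits a curve $x\mapsto\exp_p(xV)$ by least squares, and it is widely used in shape analysis and medical imaging. Wang et al. [21] formulated an online version and used it to test their optimistic algorithms R-OOGD and R-AOOGD. Their regret theorems assume geodesically convex (g-convex) losses, a property that is not established for this problem. We ask what regret online geodesic regression actually admits.

Let $\mathcal K$ be a convex subset of a Riemannian manifold $\mathcal M$, of diameter at most $D$. In round $t$, the learner chooses a map $c_t:[0,1]\to\mathcal M$. A feature $x_t\in[0,1]$ and a label $y_t\in\mathcal K$ are then revealed. With $\mathcal G$ the set of constant-speed minimizing geodesics $[0,1]\to\mathcal K$, the *regret* is

$$\mathsf{Reg}(T)=\sum_{t=1}^T d^2(c_t(x_t),y_t)-\min_{\gamma\in\mathcal G}\sum_{t=1}^T d^2(\gamma(x_t),y_t).$$

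The learner is *proper* if every $c_t$ is a geodesic, as in [21].

In Euclidean space the optimal regret is $\Theta(D^2\log T)$ in every dimension. Two things change on a manifold. The pointwise midpoint of two geodesics need not be a geodesic, so $\mathcal G$ is not a convex class. Also, in negative curvature two geodesics can stay close for a long time and then separate, so early data may say little about later features.

**Contribution.** Our results are as follows. The constants $\zeta$ and $\sigma$ are the usual distortion constants, recalled in Section 3.

- We prove an $\mathcal O(\zeta\sigma^{-2}D^2\log T)$ regret bound under curvature and diameter conditions like those of [21]. It depends neither on the dimension nor on derivatives of the curvature.
- We determine the minimax regret over Hadamard manifolds. It has order $D^2T^{1/3}$ for $T\le\zeta^3$ and order $\zeta D^2\log(eT/\zeta^3)$ afterwards. Thus $\zeta$ acts as the number of parameters of the model.
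- On large hyperbolic discs, we prove that proper learners have regret $\Omega(T)$ if deterministic and $\Omega(\sqrt T)$ if randomized.

| Setting | Learner | Regret | Source |
|---|---|---|---|
| Euclidean | any | $\Theta(D^2\log T)$ | [1, 20] |
| Curvature in $[\kappa,K]$ | Algorithm 1 | $\mathcal O(\zeta\sigma^{-2}D^2\log T)$ | Theorem 1 |
| Hadamard, $T\ge\zeta^3$ | any | $\Theta(\zeta D^2\log(eT/\zeta^3))$ | Theorems 2, 3 |
| Hadamard, $T\le\zeta^3$ | any | $\Theta(D^2T^{1/3})$ | Theorems 2, 3 |
| Large hyperbolic disc | deterministic proper | $\Omega(D^2T)$ | Theorem 4 |

*Table 1: Regret of online geodesic regression. The Hadamard rows are worst cases over manifolds with curvature at least $\kappa$.*

## 2 Related Work

### 2.1 Online Learning

**Euclidean regression.** Vovk [20] and Azoury and Warmuth [1] obtained logarithmic regret for linear regression, and we use their log-determinant argument. For real Lipschitz functions on an interval the optimal rate is $T^{1/3}$ [8, 16]. Kernel forecasters for Sobolev classes are analyzed in [23]. Lee et al. [13] showed that nonconvex classes slow down proper learning with the squared loss. Our lower bounds use the majority-vote adversary of Ben-David et al. [2].

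**Riemannian online learning.** The regret theory in [17, 21, 22] treats g-convex losses. The closest result that applies to our problem is the exponential weights method of Paris [15]. Since the squared distance is exp-concave on bounded subsets of Hadamard spaces, one can aggregate over a net of $\mathcal G$. A volume count then gives regret $\mathcal O(D^2\dim(\mathcal M)(\zeta+\log T))$, using exponentially many experts. Our algorithm removes both the dimension and the net. We know of no earlier regret analysis of geodesic regression itself. Divergence of geodesics also underlies the oracle lower bounds of [4, 9].

### 2.2 Regression on Manifolds

**Batch estimators.** Schötz [18] proved rates for local geodesic regression with independent labels, under an entropy condition on the space. Matteo et al. [14] treat kernel ridge regression on spheres of arbitrary dimension. First- and second-order penalties on manifold-valued curves appear in [3, 19]. Our second-order penalty has weights that depend on the data and keep the whole objective convex.

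**Geometric tools.** We use the convexity of the Dirichlet energy in nonpositive curvature [12] and the weighted maximum principle of Jäger and Kaul [11]. We also use a holonomy estimate of the kind used in [21]. Our lower bound adapts Heintze's idea of joining hyperbolic pieces through flattened cusps [10].

## 3 Preliminaries

**Riemannian geometry.** All manifolds are complete. A *Hadamard manifold* is simply connected and has nonpositive sectional curvature. We write $\Gamma_\alpha$ for parallel transport along a path $\alpha$, and $\Gamma_p^q$ for transport along the minimizing geodesic. We use standard comparison geometry [5, 6].

Throughout, $\kappa\le0\le K$, $\sqrt KD<\pi/2$ and $K_m=\max\{-\kappa,K\}$. The distortion constants are

$$\zeta=\frac{\sqrt{-\kappa}D}{\tanh(\sqrt{-\kappa}D)},\qquad \sigma=\frac{\sqrt KD}{\tan(\sqrt KD)},$$

each equal to $1$ when its curvature bound is $0$. Note that $\max\{1,\sqrt{-\kappa}D\}\le\zeta\le1+\sqrt{-\kappa}D$. The constants $C,C_0,C_*$ and those hidden in asymptotic notation are universal.

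**Minimax regret.** For a given pair $(\mathcal M,\mathcal K)$, the minimax regret is the infimum, over randomized learners, of the largest expected regret on a sequence of length $T$. Let $\mathsf V(T,D,\kappa)$ be its supremum over Hadamard manifolds of any dimension with curvature at least $\kappa$, and compact convex sets of diameter at most $D$.

## 4 Online Geodesic Regression with Dimension-Free Regret

This section describes the algorithm and states its regret bounds.

### 4.1 A Regularized Leader on Discrete Curves

Fix a point $o\in\mathcal K$, an integer $N\ge1$ and weights $\lambda,\mu\ge0$. Divide $[0,1]$ into $N$ equal closed intervals, called *bins*. Let $n_0\ge0$ be the least integer with $h:=2^{-n_0}/N\le1/T$. Features are rounded to the grid $X=h\mathbb Z\cap[0,1]$, and each grid point is assigned to one bin containing it. Let $\mathcal I_B$ consist of the dyadic subintervals $I$ of a bin $B$, of length $2^{-j(I)}/N$ with $0\le j(I)<n_0$.

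Put $\omega(p)=\cos(\sqrt K\,d(o,p))$ and $v=D/\cos(\sqrt KD)$. Let $\tilde d(p,q)$ be the infimum of $\int\|\dot\alpha\|/\omega(\alpha)$ over piecewise smooth paths in $\mathcal K$ from $p$ to $q$. When $K=0$ we have $\tilde d=d$. The learner chooses from

$$\mathcal C=\{c:X\to\mathcal K\ :\ \tilde d(c(x),c(x+h))\le vh\ \text{ for all }x\in X\setminus\{1\}\}.$$

For $I=[a,b]$ with midpoint $m$, define

$$E(c)=\frac1h\sum_{x\in X\setminus\{1\}}d^2(c(x),c(x+h)),$$

$$P_I(c)=2d^2(c(a),c(m))+2d^2(c(m),c(b))-d^2(c(a),c(b)).$$

The quantity $P_I$ is nonnegative by the triangle inequality, and it vanishes on geodesics.

Let $S_{t,B}$ be the multiset formed by the two endpoints of $B$ and the features assigned to $B$ before round $t$. Let $\bar x$ be its mean, and let $\Sigma=\sum_{x\in S_{t,B}}(x-\bar x)^2$. For affine functions $A$, put $q_{t,B}(A)=\sum_{x\in S_{t,B}}A(x)^2+\lambda\int_B(A')^2$. The Euclidean leverage is

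$$k_{t,B}(x)=\max_{A\ne0}\frac{A(x)^2}{q_{t,B}(A)}=\frac1{|S_{t,B}|}+\frac{(x-\bar x)^2}{\Sigma+\lambda/N}.\tag{1}$$

Write $k_{t,B}(I)=\max_Ik_{t,B}$. The regularizer is

$$\Phi_t(c)=\lambda E(c)+\sum_B\Big(\sum_{x\in\partial B}d^2(c(x),o)+\mu\sum_{I\in\mathcal I_B}\frac{2^{j(I)/2}}{k_{t,B}(I)}P_I(c)\Big).$$

> **Algorithm 1**
>
> **Require:** horizon $T$ and parameters $N,\lambda,\mu$.
>
> For $t=1,\dots,T$:
> 1. Compute a minimizer $c_t$ over $\mathcal C$ of $\Psi_t(c)=\sum_{s<t}d^2(c(x_s),y_s)+\Phi_t(c)$.
> 2. Play $c_t$, extended to $[0,1]$ by rounding to $X$.
> 3. Receive $(x_t,y_t)$ and round $x_t$ to $X$.

The terms $P_I$ need not be convex. Their weights grow as data arrive, but slowly enough that the past losses compensate for their concavity.

### 4.2 Regret Analysis

**Assumption 1.** The sectional curvatures of $\mathcal M$ lie in $[\kappa,K]$.

**Assumption 2.** The set $\mathcal K$ is compact and has diameter at most $D$, where $\sqrt KD<\pi/2$. Any two of its points are joined by a unique minimizing geodesic, and this geodesic lies in $\mathcal K$.

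**Theorem 1.** *There is a universal constant $C_*\ge1$ such that, under Assumptions 1 and 2, Algorithm 1 with $N=\lceil C_*\zeta/\sigma\rceil$, $\lambda=0$ and $\mu=\sigma$ satisfies*

$$\mathsf{Reg}(T)\le C\frac{\zeta}{\sigma^2}D^2\log(eT).$$

In nonpositive curvature the energy $E$ is convex, and it lets neighboring bins share information.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $K=0$.*

*(i) With $N=\lambda=\lceil C_*\zeta\rceil$ and $\mu=1$, Algorithm 1 satisfies $\mathsf{Reg}(T)\le C\zeta D^2\log(e+T/\zeta^3)$.*

*(ii) With $N=\lambda=\lceil T^{1/3}\rceil$ and $\mu=0$, it satisfies $\mathsf{Reg}(T)\le10\lceil T^{1/3}\rceil D^2$, whatever the value of $\kappa$.*

Both theorems are proved in Appendix B. For $\zeta=\sigma=1$, Theorem 1 recovers the Euclidean rate. The proof of Theorem 2(ii) applies to every $D$-Lipschitz comparator $[0,1]\to\mathcal K$.

## 5 Lower Bounds

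We now show that Theorem 2 is optimal and that proper learners cannot match it.

### 5.1 Minimax Regret on Hadamard Manifolds

**Theorem 3.** *For all $T\ge1$, $D>0$ and $\kappa\le0$, with $\nu=\min\{\zeta,T^{1/3}\}$,*

$$\mathsf V(T,D,\kappa)=\Theta\Big(D^2\,\nu\log\frac{eT}{\nu^3}\Big).$$

The proof is in Appendix C. In particular, when $T\le\zeta^3$, competing with geodesics is as hard as competing with all $D$-Lipschitz curves.

### 5.2 The Hyperbolic Plane and Proper Learners

**Theorem 4.** *Let $\mathcal K$ be a disc of diameter $D\ge400$ in the hyperbolic plane of curvature $-1$. The worst-case expected regret is*

*(i) $\Omega(D^2\min\{T^{1/3},D/\log D\})$ for every learner;*

*(ii) at least $D^2T/3200$ for every deterministic proper learner;*

*(iii) $\Omega(D^2\sqrt T)$ for every randomized proper learner.*

The proof is in Appendix D. Part (i) shows that the $T^{1/3}$ regime already occurs in dimension two. Part (ii) covers R-OOGD and R-AOOGD, with any step sizes and any metric on the tangent bundle. It is consistent with the theorems of [21], which assume g-convex losses.

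## 6 Conclusion

Online geodesic regression admits logarithmic regret that does not depend on the dimension. Over Hadamard manifolds its minimax regret has order $D^2\nu\log(eT/\nu^3)$, and attaining this requires improper predictions in general. We have not shown that the factor $\sigma^{-2}$ in Theorem 1 is sharp. The exact rates for particular spaces, such as positive definite matrices, and for proper learning on small balls remain open.

## Appendix A: Technical Lemmas

Assumptions 1 and 2 are in force in Appendices A and B. They imply that no point of $\mathcal K$ is a cut point of another, so $d^2$ is smooth near $\mathcal K\times\mathcal K$. Hessian comparison gives, on $\mathcal K$ and for $y\in\mathcal K$,

$$\tfrac12\nabla^2d^2(\cdot,y)\succeq\sigma\,\mathrm{Id},\qquad\nabla^2\omega\preceq-K\omega\,\mathrm{Id}.\tag{2}$$

**Lemma 1.** *Let $Y$ be a Jacobi field along a geodesic $[0,1]\to\mathcal K$ of speed $\delta$. If $g>0$ and $g''\le-K\delta^2g$, then $\|Y\|/g$ attains its maximum at an endpoint. In particular, $\|Y\|\le2\max\{\|Y(0)\|,\|Y(1)\|\}$ when $K\delta^2\le1$.*

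*Proof.* Where $Y\ne0$, the Jacobi equation gives $\|Y\|''\ge-K\delta^2\|Y\|$. Hence $g^2(\|Y\|/g)'$ is nondecreasing there, so the ratio cannot rise above both endpoint values. For the last claim take $g(\tau)=\cos(\tau-\frac12)$. ∎

**Lemma 2.** *The set $\mathcal C$ is compact and g-convex in $\mathcal K^X$. It contains the restrictions of all $\gamma\in\mathcal G$, and its members are $v$-Lipschitz.*

*Proof.* Everything except convexity follows from $d\le\tilde d\le d/\cos(\sqrt KD)$.

Suppose $\tilde d(p_i,q_i)<\ell$ for $i=0,1$. Choose paths $\alpha_i:[0,1]\to\mathcal K$ from $p_i$ to $q_i$ with $\|\dot\alpha_i\|\le\ell\,\omega(\alpha_i)$. Let $r\mapsto\alpha_r(\tau)$ be the geodesic from $\alpha_0(\tau)$ to $\alpha_1(\tau)$. Then $\partial_\tau\alpha_r$ is a Jacobi field along it. Lemma 1 and (2) give $\|\partial_\tau\alpha_r\|\le\ell\,\omega(\alpha_r)$, so the endpoints of $\alpha_r$ have $\tilde d$-distance at most $\ell$. Let $\ell$ decrease to $vh$. ∎

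**Lemma 3.** *Let $p(r),q(r)$ be geodesics in $\mathcal K$. At a given time, let $u,w$ be their velocities and let $H=\frac12\frac{d^2}{dr^2}d^2(p,q)$.*

*(i) If $K=0$, then $H\ge\|w-\Gamma_p^qu\|^2$.*

*(ii) If $\alpha$ is a piecewise smooth path in $\mathcal K$ from $p$ to $q$ of length at most $\ell$, and $K_m\ell^2\le1$, then*

$$\big|H-\|w-\Gamma_\alpha u\|^2\big|\le C_0K_m\ell^2\max\{\|u\|,\|w\|\}^2.$$

*Proof.* Let $\beta:[0,1]\to\mathcal K$ be the geodesic from $p$ to $q$, and let $Y$ be the Jacobi field along it with end values $u,w$. The second variation formula gives

$$H=\int_0^1\|Y'\|^2-\langle\mathrm{Rm}(Y,\dot\beta)\dot\beta,Y\rangle.$$

In a parallel frame, the mean of $Y'$ is $w-\Gamma_p^qu$. This proves (i).

For (ii), put $M=\max\{\|u\|,\|w\|\}$. Lemma 1 gives $\|Y\|\le2M$, so $\|Y''\|\le2K_m\ell^2M$. Thus $Y'$ differs from its mean by at most $2K_m\ell^2M$, and

$$\big|H-\|w-\Gamma_p^qu\|^2\big|\le8K_m\ell^2M^2.$$

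It remains to show that $\|\Gamma_\alpha-\Gamma_p^q\|=\mathcal O(K_m\ell^2)$. Consider the cone $\Xi(\tau,s)=\exp_p(s\exp_p^{-1}\alpha(\tau))$. Transport a unit vector from $p$ along the $s$-curves to obtain a field $Z$. Then $\nabla_s\nabla_\tau Z=\mathrm{Rm}(\partial_s\Xi,\partial_\tau\Xi)Z$.

We have $\|\partial_s\Xi\|\le\ell$, and Lemma 1 gives $\|\partial_\tau\Xi\|\le2\|\dot\alpha\|$. By polarization, $\mathrm{Rm}$ has trilinear norm $\mathcal O(K_m)$ in every dimension. Hence $\|\nabla_\tau Z(\tau,1)\|=\mathcal O(K_m\ell\|\dot\alpha\|)$, and integration in $\tau$ finishes the proof. ∎

**Lemma 4.** *Suppose that $\Psi_t(c)-\Psi_t(c_t)\ge\rho_t\,d^2(c(x_t),c_t(x_t))$ for all $t$ and $c\in\mathcal C$, where $\rho_t>0$. Then the regret on the rounded features against any $c\in\mathcal C$ is at most $\Phi_T(c)+D^2\sum_t(1+\rho_t)^{-1}$.*

*Proof.* Leverages decrease with $t$ and $P_I\ge0$, so $\Phi_{t+1}\ge\Phi_t\ge0$. In this proof set $\Phi_{T+1}=\Phi_T$. The triangle inequality and the bound $\rho a^2+b^2\ge\frac{\rho}{1+\rho}(a+b)^2$ give

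$$\min\Psi_{t+1}\ge\min\Psi_t+\frac{\rho_t}{1+\rho_t}d^2(c_t(x_t),y_t).$$

Sum over $t$, and use $\min\Psi_{T+1}\le\Psi_{T+1}(c)$ and $d(c_t(x_t),y_t)\le D$. ∎

The last two lemmas are Euclidean. For a map $J$ from $X$ to a Euclidean space, let $E_B(J)$ be the part of $E(J)$ from edges in $B$. Put $\Delta_IJ=J(a)-2J(m)+J(b)$ and

$$Q_{t,B}(J)=\sum_{x\in S_{t,B}}\|J(x)\|^2+\lambda E_B(J)+\sum_{I\in\mathcal I_B}\frac{2^{j(I)/2}}{k_{t,B}(I)}\|\Delta_IJ\|^2.$$

**Lemma 5.** *For every $x\in X\cap B$, we have $\|J(x)\|^2\le47^2\,k_{t,B}(x)\,Q_{t,B}(J)$.*

*Proof.* Drop the subscripts and assume $Q(J)\le1$. Then $\|\Delta_IJ\|\le2^{-j(I)/4}\sqrt{k(I)}$. Let $\chi_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)/|I|$ and

$$F(x)=\sum_{I\in\mathcal I_B}(\chi_I(x)-\chi_I(\bar x))\,\Delta_IJ.$$

By the Faber–Schauder expansion, $A=J+F$ is affine on $X\cap B$.

Put $g=\sqrt k$ and $\beta=(\Sigma+\lambda/N)^{-1/2}$. By (1), $g$ is $\beta$-Lipschitz, is smallest at $\bar x$, and satisfies $g(x)\ge\beta|x-\bar x|$. At most two intervals of each level contribute to $F(x)$, and each of them contains $x$ or $\bar x$. For such an interval,

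$$\sqrt{k(I)}\,|\chi_I(x)-\chi_I(\bar x)|\le(g(x)+\beta|I|)\min\Big\{\frac12,\frac{|x-\bar x|}{|I|}\Big\}\le\frac32g(x).$$

Therefore $\|F(x)\|\le3g(x)\sum_{j\ge0}2^{-j/4}\le19g(x)$.

The function $F$ has equal values at the two ends of $B$, so $\int_B\|A'\|^2\le E_B(J)$. Also $\sum_{x\in S}k(x)\le2$ by (1). Summing $q$ over coordinates, we obtain $\sqrt{q(A)}\le1+19\sqrt2<28$. Hence $\|A(x)\|\le28g(x)$, and so $\|J(x)\|\le47g(x)$. ∎

For $u:X\to\mathbb R$, define

$$W_t(u)=\sum_B\sum_{x\in S_{t,B}}u(x)^2+\lambda E(u),\qquad w_t=\max_{u\ne0}\frac{u(x_t)^2}{W_t(u)}.$$

**Lemma 6.** *If $\lambda=N$, then $\sum_{t\in\mathcal T}\log(1+w_t)\le6N$ for every set $\mathcal T$ of at most $N^3$ rounds.*

*Proof.* Let $e_t$ be the coordinate vector of $x_t$, and let $Z=\sum_{t\in\mathcal T}e_te_t^\top$. Deleting the rounds outside $\mathcal T$ can only increase $w_t$. So the sum is at most

$$\log\frac{\det(W_1+Z)}{\det W_1}=\int_0^1\sum_{t\in\mathcal T}e_t^\top(W_1+\theta Z)^{-1}e_t\,d\theta.$$

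If a multiset $S$ of grid points lies within distance $\ell$ of $x$, then $|u(x)|\le|S|^{-1}\sum_S|u|+\sqrt{\ell E(u)}$. By Cauchy–Schwarz, for $\theta>0$,

$$u(x)^2\le\Big(\frac1{\theta|S|}+\frac\ell N\Big)\Big(\theta\sum_Su^2+NE(u)\Big).\tag{3}$$

For $\theta\ge N^{-2}$, partition $[0,1]$ into $M=\lceil N\sqrt\theta\rceil$ equal cells. Applying (3) to the features of $\mathcal T$ in each cell bounds the integrand by $M/\theta+N^2/M\le3N/\sqrt\theta$.

For $\theta<N^{-2}$, apply (3) with weight $1$ to the $2N$ bin endpoints counted in $W_1$. The integrand is then at most $\frac32N^2\le3N/\sqrt\theta$. Integrating gives $6N$. ∎

## Appendix B: Proofs of Theorems 1 and 2

Rounding changes the loss of any $\gamma\in\mathcal G$ by at most $D^2/T$ per round. Moreover $\Phi_T(\gamma)\le(\lambda+2N)D^2$. So for any $\rho_t$ valid in Lemma 4,

$$\mathsf{Reg}(T)\le D^2\Big(1+\lambda+2N+\sum_t\frac1{1+\rho_t}\Big).\tag{4}$$

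**Quadratic growth.** Fix $c\in\mathcal C$. Let $c^r$, $r\in[0,1]$, be the geodesic in $\mathcal C$ from $c_t$ to $c$, and put $\psi(r)=\Psi_t(c^r)$. Since $\psi'(0)\ge0$, we have $\psi(1)-\psi(0)\ge\min_r\frac12\psi''(r)$.

For fixed $r$, put $J(x)=\partial_rc^r(x)$. Identify the tangent spaces at the points $c^r(x)$ by parallel transport along the geodesic polygon through them. The identification depends on $r$, but $u(x):=\|J(x)\|=d(c_t(x),c(x))$ does not.

Consider the settings of Theorems 1 and 2(i). In both, $\mu=\sigma$, and either $\lambda=0$ or $K=0$. We have $\sqrt{K_m}\,v\le\pi^2\zeta/(4\sigma)$, so a large $C_*$ makes $K_mv^2/N^2$ as small as we wish. Apply Lemma 3(ii) to the three terms of $P_I$, using the polygon as the path. The parallelogram identity gives

$$\frac12\frac{d^2}{dr^2}P_I(c^r)\ge\|\Delta_IJ\|^2-5C_0K_mv^2|I|^2\max_{X\cap I}\|J\|^2.$$

By Lemma 5, the maximum is at most $47^2k_{t,B}(I)Q_{t,B}(J)$. Also $\sum_{I\in\mathcal I_B}2^{j(I)/2}|I|^2\le4/N^2$. Using (2) for the losses and the endpoint terms, and Lemma 3(i) for the energy, we get

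$$\frac12\psi''\ge\sigma\Big(1-\frac{20\cdot47^2C_0K_mv^2}{N^2}\Big)\sum_BQ_{t,B}(J)\ge\frac\sigma2\sum_BQ_{t,B}(J),\tag{5}$$

where the last step fixes $C_*$. This calculation holds along every geodesic of $\mathcal C$, so $\Psi_t$ is g-convex.

Write $k_t=k_{t,B}(x_t)$, where $B$ is the bin of $x_t$. By (5) and Lemma 5, we may take $1/\rho_t=2\cdot47^2k_t/\sigma$.

**Sums of leverages.** The determinant of $q_{t,B}$ in the basis $(1,Nx)$ is

$$G=|S_{t,B}|\,(N^2\Sigma+\lambda N),\qquad\text{where }\ \tfrac12\le N^2\Sigma\le\tfrac14|S_{t,B}|.$$

Adding $x_t$ multiplies $G$ by $1+k_t$. Since $S_{t,B}$ contains both endpoints of $B$, we have $k_t\le1$, and hence $k_t\le2\log(1+k_t)$. Let $T_B$ be the total number of features assigned to $B$.

**Proof of Theorem 1.** With $\lambda=0$, the determinant grows from $1$ to at most $(1+T_B/2)^2$. So $\sum_tk_t\le4N\log(1+T/2)$. Substituting in (4) proves the theorem. ∎

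**Proof of Theorem 2.** For (i), call a round *early* if its bin has previously received fewer than $N^2$ features. There are at most $N^3$ early rounds. Since $E(J)\ge E(u)$, inequality (5) gives $\frac12\psi''\ge\frac12W_t(u)$. In early rounds we take $\rho_t=1/(2w_t)$. Then $(1+\rho_t)^{-1}\le2\log(1+w_t)$, and Lemma 6 bounds their total contribution by $12N$.

During the remaining rounds of a bin with $T_B>N^2$, its determinant grows from at least $N^4$ to at most $6T_B^2$. By concavity, the sum of $k_t$ over all remaining rounds is at most

$$\sum_B4\log(1+3T_B/N^2)\le4N\log(1+3T/N^3).$$

Now (4) gives (i).

For (ii), the terms $P_I$ are absent. Inequality (2) and Lemma 3(i) give $\frac12\psi''\ge W_t(u)$, so we take $\rho_t=1/w_t$. As $T\le N^3$, Lemma 6 applies to all rounds. Then (4) gives $\mathsf{Reg}(T)\le(1+9N)D^2$. ∎

## Appendix C: Proof of Theorem 3

The upper bound follows from Theorem 2(i) if $\zeta^3\le T$, and from Theorem 2(ii) otherwise. The lower bounds use the following lemma.

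**Lemma 7.** *Let $R>0$, $A\ge1$ and $\epsilon_1,\dots,\epsilon_M\in(0,R/A]$ satisfy $\sum_iR^2/\epsilon_i^2\le T$. Let $\gamma_b\in\mathcal G$ for $b\in\{\pm1\}^M$. Suppose that for each $i$ there are a feature $x$ and labels $y^\pm\in\mathcal K$, depending only on $b_1,\dots,b_{i-1}$, with $d(y^+,y^-)=2R$. Suppose also that for each $b$ and $i$, some $u\ge\epsilon_i$ satisfies*

$$d^2(\gamma_b(x),y^\pm)\le R^2\mp2Rb_iu+A\epsilon_i^2.\tag{6}$$

*Then there is a random sequence on which every learner has expected regret at least $MR^2/(4A)$.*

*Proof.* Stage $i$ has $n_i=\lfloor R^2/(A\epsilon_i)^2\rfloor$ rounds. Each uses the feature $x$ and a label $y^\pm$ with an independent uniform sign. Let $Z_i$ be the sum of these signs, and let $b_i$ be the sign of $Z_i$, with ties broken arbitrarily. After the last stage, repeat the pair $(0,\gamma_b(0))$.

By the triangle inequality, the learner's expected loss in stage $i$ is at least $n_iR^2$. The loss of $\gamma_b$ is at most $n_iR^2-2R\epsilon_i|Z_i|+An_i\epsilon_i^2$. Khintchine's inequality gives $\mathbb E|Z_i|\ge\sqrt{n_i/2}$, and $R/(\sqrt2A)\le\epsilon_i\sqrt{n_i}\le R/A$. So the expected difference is at least

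$$\epsilon_i\sqrt{n_i}\,\big(\sqrt2R-A\epsilon_i\sqrt{n_i}\big)\ge\frac{R^2}{4A}.\qquad∎$$

**Step 0: bounded $\nu$.** Take $\mathcal K=[-2R,2R]\subset\mathbb R$ and the constant geodesics $\gamma_b=\frac R2\sum_ib_i4^{-i}$. In stage $i$, place the labels at distance $R$ on either side of the partial sum over earlier bits. Then (6) holds with $\epsilon_i=4^{-i}R/3$ and $A=4$, and we may take $M=\lfloor\log_{16}(T/10)\rfloor$. For bounded $T$, one random label $\pm R$, repeated in every round, gives expected regret at least $R^2$.

This recovers the classical bound $\Omega(D^2\log(eT))$. We may therefore assume that $\nu$ exceeds a large universal constant.

The construction uses integers $n\ge m$ and $L\ge1$, and a number $R\ge11mL$. We require that $n=m$ or $L=1$, and that $m$ exceed a universal constant $m_0$. Put $\eta=4^{-n}$. The notation $o(\cdot)$ refers to $m\to\infty$, uniformly in the other parameters.

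**Step 1: one block.** Fix a smooth, convex, nonincreasing function $\phi(s)\ge\max\{1,e^{-s}\}$, with equality for $|s|\ge1$. Let $\mathcal B$ be $\mathbb R\times\mathbb R^m$ with the metric

$$ds^2+\sum_{j=1}^mf_j(s)^2dw_j^2,\qquad f_j(s)=\phi(s-2j)\,\phi(2m+6-s).$$

Each $f_j$ is convex, and equals $1$ on $[2j+1,2m+5]$. Moreover $f_i'f_j'\ge0$. The curvature operator is diagonal on the coordinate planes, with eigenvalues $-f_j''/f_j$ and $-f_i'f_j'/(f_if_j)$. The metric dominates the Euclidean one, so it is complete. Thus $\mathcal B$ is a Hadamard manifold with curvature at least $-\kappa_0$, for a universal $\kappa_0$.

The regions $s\le1$ and $s\ge2m+7$ have curvature $-1$. Upper half-space coordinates on them are $((e^{2j}w_j)_j,e^s)$ and $(w,e^{2m+6-s})$, respectively.

**Step 2: geodesics in a block.** Given signs $b_{jk}$ for $1\le j\le m$ and $2n<k\le3n$, put $p_j=\sum_kb_{jk}4^{-k}$. Then $|p_j|\le\eta^2$. Let $\beta_p:[-3m,8m]\to\mathcal B$ be the unit-speed geodesic from $a=(-3m,0)$ with conserved momenta $p_j$:

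$$\dot w_j=p_jf_j^{-2},\qquad\dot s=\Big(1-\sum_jp_j^2f_j^{-2}\Big)^{1/2}.$$

Put $\alpha_j(\tau)=\int_{-3m}^\tau f_j^{-2}$. Since $f_j\ge1$ and $\log f_j$ has a universal Lipschitz constant,

$$0\le\tau-s(\tau)\le11m^2\eta^4,\qquad w_j(\tau)=p_j\alpha_j(\tau)\big(1+\mathcal O(m^2\eta^4)\big).\tag{7}$$

Each $f_j$ is nonincreasing up to $2m+5$. So for $\tau\le2m+5$,

$$f_j(\tau)\alpha_j(\tau)\le\int_{-3m}^\tau\min\{1,e^{s-2j}\}\,ds\le11m.\tag{8}$$

For these $\tau$, it follows that $\beta_p(\tau)$ lies within $o(\eta^3)$ of the point $z_p(\tau):=(\tau,(p_j\alpha_j(\tau))_j)$.

**Step 3: gluing.** If $L=1$, take $\mathcal M=\mathcal B$. Otherwise $n=m$, and we glue copies of $\mathcal B$.

The *entrance* of $\mathcal B$ is the hyperbolic hyperplane through $a$ orthogonal to $\partial_s$. Its *exits* are the hyperplanes orthogonal to the $\beta_p$ at $\beta_p(8m)$.

Distinct vectors $p$ differ by at least $\frac43\eta^3$ in some coordinate, and $\alpha_j(8m)\ge2$. So by (7), the points $\beta_p(8m)$ have $w$-coordinates at least $\eta^3=64^{-m}$ apart. In upper half-space coordinates, they have height at most $e^{7-6m}$, and the geodesics are nearly vertical there. The half-spaces beyond the exits are therefore Euclidean half-balls of radius at most $2e^{7-6m}$. Since $e^6>64$, they are disjoint for large $m$.

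Build a rooted tree of copies of $\mathcal B$ with $L$ generations and one child for each exit. To attach a child, delete the half-space beyond the parent's exit and the half-space behind the child's entrance. Identify the two hyperplanes by an isometry taking $\beta_p(8m)$ to $a$.

The pieces are convex. The seams are totally geodesic and hyperbolic on both sides. Hence the resulting manifold $\mathcal M$ is smooth, complete and simply connected, with curvature in $[-\kappa_0,0]$.

**Step 4: true geodesics.** A string $b$ of $Lmn$ signs selects one segment $\beta_p$ in each generation. These form a broken geodesic with vertices $a_0,\dots,a_L$, where $a_0$ is the point $a$ of the root. Let $\gamma$ be the unit-speed geodesic line with $\gamma(0)=a_0$ that passes through $a_L$ at a positive time. Put $\tau_l=d(a_0,a_l)$, which depends only on the first $l$ segments.

We claim that the segment $\beta_p$ starting at $a_l$ satisfies

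$$d\big(\gamma(\tau_l+3m+\tau),\beta_p(\tau)\big)=o(\eta^3)\qquad(-3m\le\tau\le8m).\tag{9}$$

This is trivial for $L=1$. For $L>1$, each turning angle has sine at most $\|p\|e^{-3m}$, so it is at most $\theta:=2\sqrt m\,\eta^4$. The ball of radius $2$ about each vertex has curvature $-1$.

Let $\varphi$ be the distance to $\gamma$ along the broken geodesic, as a function of arc length, and let $H=\max\varphi$. Suppose $H>\theta$. Since $\varphi$ is convex on each segment, the maximum occurs at an interior vertex, which we place at time $0$. Then $\varphi'(0^-)\le\theta$. Convexity gives $H-\theta\le\varphi\le H$ on $[-1,0]$, and then $-2\theta\le\varphi'\le\theta$ on $[-\frac12,0)$.

Tubes about $\gamma$ are convex. Apply Riccati comparison along the last part of the perpendicular from $\gamma$, of length $\min\{\varphi,1\}$, where the curvature is $-1$. This gives

$$\varphi''\ge(1-\varphi'^2)\tanh\min\{\varphi,1\}\quad\text{on }[-\tfrac12,0).$$

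Integrating yields $3\theta\ge\frac38\tanh\min\{H-\theta,1\}$. Thus $H=\mathcal O(\theta)$ in all cases, independently of $L$.

Consecutive vertices are $11m$ apart, and $d(a_{l-1},a_{l+1})\ge21m$ by the comparison law of cosines. So their projections to $\gamma$ occur in increasing order. The triangle inequality now gives $d(\gamma(\tau_l),a_l)\le2H$ and $d(\gamma(\tau_l+11m),a_{l+1})\le6H$. Convexity of the distance between geodesics proves (9).

Set $\gamma_b(x)=\gamma(Rx)$, and let $\mathcal K$ be the ball of radius $3R$ about $a_0$.

**Step 5: the stages.** Order the bits by generation and, within a generation, by increasing $j+k$. Consider the bit $b_{jk}$ in the block starting at $a_l$. Let $p^0$ be the part of $p$ contributed by earlier bits. Put $\epsilon=4^{-k}$, $\tau=2j+3$ and $q=z_{p^0}(\tau)$.

Use the feature $x=(\tau_l+3m+\tau)/R$. Obtain $y^\pm$ from $q$ by adding $\pm R$ to the coordinate $w_j$. These choices depend only on earlier bits. Since $f_j=1$ on $[\tau-2,\tau+2]$, the $w_j$-line through $q$ is a unit-speed geodesic. So $d(y^+,y^-)=2R$, and both labels lie in $\mathcal K$.

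A bit $b_{ik'}$ not included in $p^0$ has $k'\ge k+j-i$. Therefore $\delta=p-p^0$ satisfies

$$|\delta_i|\le\tfrac43\,4^{i-j}\epsilon,\qquad b_{jk}\delta_j\ge\tfrac23\epsilon.$$

By (8), $f_i(\tau)\alpha_i(\tau)$ is at most $4+2(j-i)$ for $i\le j+1$, and at most $e^{3-2(i-j)}$ for larger $i$. As $e^2>4$,

$$d(z_p(\tau),q)\le\sum_i|\delta_i|f_i(\tau)\alpha_i(\tau)=\mathcal O(\epsilon).$$

By Step 2 and (9), the point $z=\gamma_b(x)$ is within $o(\eta^3)$ of $z_p(\tau)$. Also $\epsilon\ge\eta^3$ and $\alpha_j(\tau)\ge2$. Hence

$$d(z,q)=\mathcal O(\epsilon),\qquad u:=b_{jk}\big(w_j(z)-w_j(q)\big)\ge\epsilon.$$

The geodesic from $q$ to $z$ stays in the region where $f_j=1$. Replace its $w_j$-coordinate by the linear interpolation from $w_j(y^\pm)$ to $w_j(z)$. The resulting path shows that

$$d^2(z,y^\pm)\le(R\mp b_{jk}u)^2+d^2(z,q).$$

Since $u\le d(z,q)$, this is (6) with a universal $A$. We also have $A\epsilon\le R$ for large $m$. Lemma 7 gives regret $\Omega(LmnR^2)$ whenever $T\ge LmnR^24^{6n}$.

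**Step 6: parameters.** For a small universal $c_1>0$, choose

$$R=c_1\nu,\quad n=\Big\lfloor\frac17\log_4\frac T{R^3}\Big\rfloor,\quad m=\min\Big\{n,\Big\lfloor\frac R{11}\Big\rfloor\Big\},\quad L=\Big\lfloor\frac R{11m}\Big\rfloor.$$

A small $c_1$ ensures $n\ge m_0$ and $n=\Omega(\log(eT/\nu^3))$. A large $\nu$ then ensures $m\ge m_0$. If $m<n$, then $L=1$, as required. Moreover $Lm\ge R/22$ and $LmnR^24^{6n}\le R^34^{7n}\le T$.

Finally, multiply all lengths by $D/(6R)$. The ball $\mathcal K$ then has diameter $D$, and the curvature is at least $-36\kappa_0R^2/D^2$. This is at least $\kappa$ for small $c_1$, because $\sqrt{-\kappa}D\ge\zeta-1\ge\nu/2$. The regret is $\Omega(LmnD^2)=\Omega(D^2\nu\log(eT/\nu^3))$. ∎

## Appendix D: Proof of Theorem 4

We use the upper half-plane, with $\mathcal K$ centered at $o=(0,1)$.

**Proof of (i).** For $T<32$, use one repeated random label as in Step 0. Otherwise put $R=D/8$ and

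$$M=\Big\lfloor\min\Big\{(T/4)^{1/3},\frac R{2\log R}\Big\}\Big\rfloor\ge2,\qquad\Delta=\frac R{2M}\ge\log R\ge3.$$

Let $\gamma_b(x)=\big(\sum_{i\le M}b_ie^{-2(i-1)\Delta},\,e^{-Rx}\big)$. Stage $i$ uses the feature $x=(2i-1)\Delta/R$. Let $w$ be the partial sum over the first $i-1$ bits, and let

$$z^\pm=(w\pm e^{-2(i-1)\Delta},\,e^{-(2i-1)\Delta}).$$

These points are at distance $2\epsilon$, where $\epsilon=\operatorname{arsinh}(e^\Delta)\in[\Delta,\Delta+1]$. Place $y^\pm$ on the geodesic through them, at distance $R$ from their midpoint on the side of $z^\pm$. Both labels lie within $2R+2$ of $o$.

Since $d(\gamma_b(x),z^{b_i})\le2e^{-\Delta}\le2/R$,

$$d^2(\gamma_b(x),y^\pm)\le(R\mp b_i\epsilon+2/R)^2\le R^2\mp2Rb_i\epsilon+2\epsilon^2.$$

Also $2\epsilon\le R$ and $MR^2/\epsilon^2\le4M^3\le T$. Lemma 7 gives regret at least $MR^2/8$. ∎

**Proof of (ii).** Now put $R=D/4\ge100$. Let $\gamma_\pm(x)=(\pm1,e^{R(1-2x)})$, $a=(0,e^R)$ and $b_\pm=\gamma_\pm(1)$. We use the four examples $(0,a)$, $(\frac12,o)$ and $(1,b_\pm)$. The average loss of $\gamma_+$ and $\gamma_-$ is at most $1$ on each of the first two. It is at most $2(R+1)^2\le2.05R^2$ on each of the others.

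Every geodesic $\gamma$ satisfies

$$\max\{d(\gamma(0),a),d(\gamma(\tfrac12),o)\}\le R/10\ \Longrightarrow\ \max_\pm d(\gamma(1),b_\pm)\ge1.7R.\tag{10}$$

Indeed, under the hypothesis each half of $\gamma$ has length at least $0.8R$, so $z=\gamma(1)$ has $d(z,o)\ge0.7R$. The distance formula then gives

$$\frac12\sum_\pm\cosh d(z,b_\pm)=\frac{z_1^2+z_2^2+1+e^{-2R}}{2z_2e^{-R}}\ge e^R\cosh d(z,o)\ge\cosh(1.7R).$$

By (10), for every geodesic the learner plays, some example makes its loss exceed the average loss of $\gamma_\pm$ by at least $R^2/200$. Choosing that example in every round proves (ii). ∎

**Proof of (iii).** Let $\alpha=10^{-3}$. Draw the examples independently, giving probability $\alpha/2$ to each of $(1,b_\pm)$ and $(1-\alpha)/2$ to each of the other two. The expected loss is coercive in the endpoints of a geodesic, so it has a minimizer $\gamma^*$. Its value $r^*$ satisfies

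$$r^*\le1+2.05\alpha R^2\le2.15\alpha R^2.$$

This bound forces the hypothesis of (10), which also places $\gamma^*$ within $1.3R$ of $o$. Hence $\gamma^*\in\mathcal G$. The two numbers $d^2(\gamma^*(1),b_\pm)$ have mean at most $2.15R^2$ and maximum at least $2.89R^2$. So they differ by at least $R^2$.

The reflection of $\gamma^*$ in the vertical axis is also a minimizer. Let $n_\pm$ count the occurrences of $(1,b_\pm)$. The total losses of the two minimizers differ by at least $R^2|n_+-n_-|$. A proper learner has expected total loss at least $Tr^*$. Therefore

$$\mathbb E\,\mathsf{Reg}(T)\ge\frac{R^2}2\,\mathbb E|n_+-n_-|\ge\frac{R^2}2\,\mathbb E\sqrt{\frac{n_++n_-}2}\ge\frac{\alpha R^2}2\sqrt{\frac T2}.\qquad∎$$
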